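# Tight Recurrence Complexity of Color Refinement in Uniform GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many recurrences a fixed GNN cell needs to separate the graphs that $k$ rounds of color refinement separate, for all $1\le k\le n$. With affine, ReLU and exact multiplication gates, the answer is $\Theta(k\log(2n/k))$. The lower bound holds for arbitrary real weights, any state dimension and global sums, and it requires no output margin. The upper bound uses one rational cell and neighbor sums only. Stable color refinement therefore takes $\Theta(n)$ recurrences, improving the previous $O(n\log n)$, and for every $\varepsilon>0$ some cell needs at most $(1+\varepsilon)n+1$. For rational cells without multiplication, the answer is $\Theta(n/\log n)$ when $k=1$ and $\Theta(n^2/\log n)$ when $2\le k\le n$. One ReLU cell attains both bounds, with $O(n^2)$-bit states. These results close all the recurrence-count intervals left open in *Arithmetic Growth Controls Recurrence Complexity in Uniform GNNs*.

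## 1 Introduction

Color refinement bounds the distinguishing power of message-passing networks (Xu et al., 2019; Morris et al., 2019). A single recurrent ReLU network reaches that bound on graphs of every order (Rosenbluth & Grohe, 2026). Anonymous (2027), cited below as [AG], showed that the number of recurrences depends sharply on the gates in the cell. For fixed $k\ge2$, a rational continuous piecewise-affine (CPWA) cell needs $\Omega(n^2/\log n)$ recurrences, whereas a cell that can multiply needs $\Theta(\log n)$. For general $k$, the multiplicative cell of [AG] takes $O(k\log n)$ recurrences.

Must the logarithm be paid again in every round? Counting outputs cannot decide this, because $O(\log n)$ squarings already create enough range to name every $n$-vertex graph. We show that the cost per round is $\Theta(\log(2n/k))$.

For the lower bound, we build a graph of $\Theta(k)$ layers against the given network. Color refinement carries a distinction across each layer in two rounds. We choose the edges of each layer so that the network's messages cancel for $\Omega(\log(2n/k))$ further recurrences. The delays of successive layers add.

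For the upper bound, we use the fact that a round creates only $O(n/k)$ new classes on average. Few power sums suffice when few classes are new. The cell cannot tell which rounds create many classes, but a fixed schedule of code lengths recovers from those rounds at small amortized cost.

**Table 1:** Recurrences needed to refine graph-level color refinement. The new bounds are uniform in $k$. The CPWA lower bounds are due to [AG].

| Cell | Target | [AG] | This paper |
|---|---|---|---|
| CPWA | $\mathrm{CR}_1$ | $\Omega(n/\log n)$ to $O(n)$ | $\Theta(n/\log n)$ |
| CPWA | $\mathrm{CR}_k$, $2\le k\le n$ | $\Omega(n^2/\log n)$ to $O_k(n^2)$, fixed $k$ | $\Theta(n^2/\log n)$ |
| with multiplication | $\mathrm{CR}_k$, $1\le k\le n$ | $\Omega(\log n)$ for $k\ge2$, to $O(k\log n)$ | $\Theta(k\log(2n/k))$ |
| with multiplication | stable CR | $\Omega(n)$ to $O(n\log n)$ | $\Theta(n)$ |

The contributions are:

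- Any cell with $S$ non-affine gates needs $\Omega\big(k+\frac kS\log\frac{2n}k\big)$ recurrences (Theorem 1).
- One CPWA cell meets the lower bounds of [AG] at every depth, by writing $\Theta(\log n)$ output bits per recurrence (Theorem 2).
- Multiplicative cells match Theorem 1 in $n$, $k$ and $S$, once $S$ exceeds an absolute constant. They also reduce the state length from $n^{O(k)}$ to $(2n/k)^{O(k)}$ bits (Theorem 3).

## 2 Setting and closest prior work

**Color refinement.** Graphs are finite, simple and carry no features. Logarithms are binary. The color $c_0$ is constant, and
$$c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(w):w\in N(v)\}\!\}\big),\qquad \mathrm{CR}_t(G)=\{\!\{c_t(v):v\in V(G)\}\!\}.$$
On $n$-vertex graphs, stable refinement is the case $k=n$. Indeed, if $\mathrm{CR}_n(G)=\mathrm{CR}_n(G')$, then each of $c_0,\dots,c_n$ has at most $n$ classes on $G\sqcup G'$. Two consecutive partitions coincide, so no later round splits a class.

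**Uniform recurrent Sum-GNNs.** We use the model of [AG]. All nodes start from the same vector, a rational affine function of integer inputs such as $n$ and $k$. They update by
$$h_v^{t+1}=F\Big(h_v^t,\sum_{w\in N(v)}h_w^t,\sum_{w\in V(G)}h_w^t\Big).$$
A node halts at a prescribed time or when a designated coordinate equals one, and its state is then frozen. The output is a fixed readout of the sum or average of the final states. A model *refines* $\mathrm{CR}_k$ if same-order graphs with different $\mathrm{CR}_k$ receive different outputs.

**Gate bases.** A *CPWA cell* is a fixed circuit of affine and ReLU gates. An *arithmetic cell* may also contain gates $(x,y)\mapsto xy$. Weights are rational unless stated otherwise. We write $\mathrm{clip}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$.

The statement $\mathrm{RecComp}(\mathrm{CR}_k)=\Theta(f(n,k))$ means that one CPWA model refines $\mathrm{CR}_k$ in $O(f)$ recurrences and that every such model needs $\Omega(f)$. Constants may depend on the model but not on $n$ or $k$. For arithmetic cells we write $\mathrm{RecComp}_\times$.

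**Results used from earlier work.**

- **(F1)** A rational CPWA model needs $\Omega(n/\log n)$ recurrences to refine $\mathrm{CR}_1$ and $\Omega(n^2/\log n)$ to refine $\mathrm{CR}_2$. After $t$ recurrences its coordinates have $O((t+1)\log(n+2))$ bits [AG, Corollary 2, Lemmas 1–2]. The proofs use only that the inputs are integers of size $O(n)$, so they cover an input $k\le n$.
- **(F2)** A fixed-dimensional integer output that refines $\mathrm{CR}_2$ has $\Omega(n^2)$ bits on some graph [AG, Corollary 1].
- **(F3)** Any cell needs $(1-o(1))n$ recurrences to refine stable CR, even with global sums (Krebs & Verbitsky, 2015; [AG, Lemma 8]).

**Relation to prior work.** The closest work is [AG]. From it we take the packing of power sums into one integer, their evaluation by doubling, and the idea of serializing neighbor counts into an integer trace. The analysis of short, possibly lossy power-sum codes and the faster CPWA serialization are new here. Our schedule of code lengths is the classical ruler sequence, used much as Luby et al. (1993) use their universal restart schedule.

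Aamand et al. (2022) bound the size of ReLU networks for one refinement step by counting linear regions. Khalife & Basu (2023) show that a bounded piecewise-polynomial GNN, run for a fixed number of iterations, confuses the roots of two depth-two trees. They apply the pigeonhole principle inside one polynomial piece. Lemma 1 combines that idea with the standard counting proof for the Prouhet–Tarry–Escott problem (see Borwein & Ingalls, 1994). Our addition is a way to chain such collisions in an undirected graph, where later layers send messages back to earlier ones. Cui et al. (2024) prove depth bounds for messages of limited bandwidth, whereas our messages are unrestricted reals.

The CPWA construction uses the stack encoding of Siegelmann & Sontag (1995). Rosenbluth & Grohe (2026) already convert between such stacks and summable binary messages. Refining only against newly created classes goes back to Hopcroft (1971).

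## 3 A layered cancellation lower bound

In this section the cell has arbitrary real weights and any dimension. It may also contain threshold gates $x\mapsto\mathbf 1[x>0]$. Let $S\ge1$ bound its number of product, ReLU and threshold gates, with the halting test counted as one gate. The cell may depend on $n$, $k$ and the time step, and the common initial state may depend on $n$ and $k$. We regard the freezing of halted states as part of $F$.

Let $J=\{0,\dots,m\}$. A family of vectors $(y_i)_{i\in J}$ is *$D$-simple* if $J$ has a partition into at most $D$ sets, on each of which every coordinate of $y_i$ is a polynomial in $i$ of degree at most $D$.

**Lemma 1** (Signed cancellation). *There is an absolute integer $m_0\ge5$ with the following property. If $m\ge m_0$ and $(y_i)$ is $m^{1/4}$-simple, then some nonzero $\sigma\in\{-1,0,1\}^J$ satisfies $\sum_i\sigma_i=0$ and $\sum_i\sigma_iy_i=0$.*

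*Proof.* Some part $I$ has at least $m^{3/4}$ elements. Put $D=\lfloor m^{1/4}\rfloor$. Assign to each $X\subseteq I$ the integer vector $\big(\sum_{i\in X}i^e\big)_{e=0}^D$, with $0^0=1$. There are at most $(m+2)^{(D+1)^2}=2^{O(\sqrt m\log m)}$ such vectors, which is less than $2^{|I|}$ for large $m$. So two distinct sets $X,X'$ share a vector. Then $\sigma=\mathbf 1_X-\mathbf 1_{X'}$ is supported on $I$ and annihilates every polynomial of degree at most $D$. □

From now on let $m\ge m_0$ and $\tau=\lfloor(\log m)/(8S)\rfloor$.

**Lemma 2** (One-parameter trajectories). *Suppose that $y_i^0$ is independent of $i$ and that*
$$y_i^{s+1}=F\big(y_i^s,\ a^s+ib^s+(\alpha+\beta i)y_i^s,\ g^s\big),$$
*where the vectors $a^s,b^s,g^s$ and the scalars $\alpha,\beta$ are independent of $i$. Then the family of concatenations $(y_i^0,\dots,y_i^\tau)$ is $m^{1/4}$-simple.*

*Proof.* At time zero the family is $1$-simple. Suppose it is $D$-simple through time $s$. On each part, the inputs to $F$ have degree at most $D+1\le2D$. Process the gates in order. An affine gate changes neither bound. A product at most doubles the degree. A ReLU, threshold or halting test splits each part into at most two and does not raise the degree.

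The family is therefore $2^{S+1}D$-simple through time $s+1$. Finally, $2^{(S+1)\tau}\le4^{S\tau}\le m^{1/4}$. □

**The layered graphs.** Fix $r\ge1$ and vectors $\sigma_1,\dots,\sigma_r\in\{-1,0,1\}^J$, each with coordinate sum zero. The vertices of $G(\sigma_1,\dots,\sigma_r)$ form *groups*
$$U_j^+,\ U_j^-\quad(0\le j\le r),\qquad W_{j,i}\quad(1\le j\le r,\ i\in J),$$
each a copy of $\mathbb Z_m$. To join two groups with weight $w\le m$, connect each $x$ in the first to $x+1,\dots,x+w$ in the second. Every vertex of either group gains $w$ neighbors.

Join $W_{j,i}$

- to $U_{j-1}^+$ with weight $i$ and to $U_{j-1}^-$ with weight $m-i$;
- to $U_j^+$ with weight $1+\sigma_{j,i}$ and to $U_j^-$ with weight $1-\sigma_{j,i}$.

Add an $m$-cycle inside $U_0^+$ and inside every group with odd $j$. This uses $m(r(m+3)+2)\le2rm^2$ vertices. Pad to order $n$ with one further group of isolated vertices. Neighbor counts between groups are constant on each group, so all vertices of a group always share their color and their state.

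Write $M=m(m+1)/2>m+4$. Let $\epsilon_j=2$ for odd $j$ and $\epsilon_j=0$ for even $j$. The degrees do not depend on the $\sigma_j$:

| group | $W_{j,i}$ | $U_0^+$ | $U_0^-$ | $U_j^\pm$, $0<j<r$ | $U_r^\pm$ |
|---|---|---|---|---|---|
| degree | $m+2+\epsilon_j$ | $M+2$ | $M$ | $M+m+1+\epsilon_j$ | $m+1+\epsilon_r$ |

Let $G_j=G(\sigma_1,\dots,\sigma_j,0,\dots,0)$.

**Lemma 3** (Colors cross a layer in two rounds).

1. *For $1\le j\le r$, the groups $U_j^+$ and $U_j^-$ have equal colors and equal states in $G_{j-1}$ at all times.*
2. *If every $\sigma_j$ is nonzero, then $\mathrm{CR}_{2r+1}(G_r)\ne\mathrm{CR}_{2r+1}(G_{r-1})$.*

*Proof.* (1) Exchange $U_j^+$ with $U_j^-$ and, if $j<r$, each $W_{j+1,i}$ with $W_{j+1,m-i}$. In $G_{j-1}$ this preserves all neighbor counts between groups. By induction on time, it preserves colors and states.

(2) We show that $c_{2j+1}$ separates $U_j^+$ from $U_j^-$ in $G_r$. For $j=0$ their degrees differ. Assume the claim for $j-1$.

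A vertex of $W_{j,i}$ has exactly $i$ neighbors of color $c_{2j-1}(U_{j-1}^+)$. Its neighbors in $U_{j-1}^-$ are excluded by hypothesis, and those in $U_j^\pm$ and $W_{j,i}$ by degree. Hence the colors $c_{2j}(W_{j,i})$, $i\in J$, are pairwise distinct.

The degrees in $W_{j+1,\cdot}$ and $U_j^\pm$ differ from those in $W_{j,\cdot}$. A vertex of $U_j^\pm$ therefore has exactly $1\pm\sigma_{j,i}$ neighbors of color $c_{2j}(W_{j,i})$. Since $\sigma_j\ne0$, the claim follows for $j$.

In both graphs, the vertices of degree $m+1+\epsilon_r$ are exactly those of $U_r^+\cup U_r^-$. They carry two $c_{2r+1}$-colors in $G_r$, and by (1) only one in $G_{r-1}$. □

**Lemma 4** (Delays add). *There are nonzero $\sigma_1,\dots,\sigma_r$ such that, for each $1\le j\le r$, the runs on $G_{j-1}$ and $G_j$ agree at every vertex through time $j(\tau+1)$.*

*Proof.* We choose the vectors in order and maintain the following invariant:

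$(*)_j$ In $G_j$, the states of $U_j^+$ and $U_j^-$ agree through time $j(\tau+1)$.

The common initialization gives $(*)_0$. Assume $(*)_{j-1}$, put $t_0=(j-1)(\tau+1)$, and consider the run on $G_{j-1}$. Let $u_\pm^t$ be the states of $U_{j-1}^\pm$, and let $w_i^t$ be the state of $W_{j,i}$. By Lemma 3(1), the groups $U_j^\pm$ have a common state $\bar u^t$. The neighbor sum at $W_{j,i}$ is
$$\big(mu_-^t+2\bar u^t\big)+i\big(u_+^t-u_-^t\big)+\epsilon_jw_i^t .$$

By $(*)_{j-1}$ and induction on $t$, the state $w_i^t$ is independent of $i$ for $t\le t_0$. In this one run, $u_\pm^t$, $\bar u^t$ and the global sums are fixed vectors that do not depend on $i$. So Lemma 2 applies from time $t_0$. Lemma 1 then gives a nonzero $\sigma_j$ with coordinate sum zero and
$$\sum_i\sigma_{j,i}w_i^t=0\qquad(0\le t\le t_0+\tau).\tag{1}$$

This choice defines $G_j$. Suppose the runs on $G_{j-1}$ and $G_j$ agree at a time $t\le t_0+\tau$. Then their global sums agree. In passing from $G_{j-1}$ to $G_j$, the neighbor sums change as follows:

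- at $U_j^\pm$, by $\pm\sum_i\sigma_{j,i}w_i^t$, which is zero by (1);
- at $W_{j,i}$, by $\sigma_{j,i}\bar u^t-\sigma_{j,i}\bar u^t=0$;
- elsewhere, not at all.

So the runs agree at time $t+1$, and hence through time $t_0+\tau+1=j(\tau+1)$. Lemma 3(1) now yields $(*)_j$. □

**Theorem 1** (Margin-free recurrence lower bound). *There are absolute constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le k\le n$. Suppose a cell as above, followed by any function of the sum of the final states, refines $\mathrm{CR}_k$ on $n$-vertex graphs within $T$ recurrences. Then*
$$T\ge c_0\Big(k+\frac kS\log\frac{2n}k\Big).$$
*For $k\ge3$, the readout may be any function of the multiset of final states.*

*Proof.* Let $k\ge3$ and $n\ge3m_0^2$. Set
$$k'=\min\{k,\lfloor n/m_0^2\rfloor\},\qquad r=\lfloor(k'-1)/2\rfloor,\qquad m=\lfloor\sqrt{n/k'}\rfloor .$$
Then $m\ge m_0$, $2rm^2\le n$ and $2r+1\le k$. By Lemmas 3 and 4, $\mathrm{CR}_k$ separates $G_{r-1}$ from $G_r$, yet their runs agree through time $r(\tau+1)$. Thus
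$$T>r(\tau+1)\ge r\max\{1,(\log m)/(8S)\}.$$
We have $r\ge k'/4\ge k/(8m_0^2)$ and $2n/k<2(m+1)^2\le m^3$. This gives the bound.

Now let $k\le2$. Put $m=\lfloor\sqrt n/2\rfloor$, which is at least $m_0$ for large $n$. For $i\in J$, let $B_i$ be an $i$-regular bipartite graph on $2m$ vertices. Let $G$ be the disjoint union of the $B_i$, padded to order $n$ with isolated vertices. The common state $y_i^t$ on $B_i$ receives the neighbor sum $iy_i^t$. Lemmas 1 and 2 give a nonzero $\sigma$ with coordinate sum zero and $\sum_i\sigma_iy_i^t=0$ for $t\le\tau$.

Let $G'$ consist of $1+\sigma_i$ copies of each $B_i$ and the same padding. It has order $n$ and a different degree multiset. By induction on $t\le\tau$, every copy of $B_i$ has state $y_i^t$ and the two graphs have equal global sums. Hence $T\ge\tau+1$, which gives the bound. □

## 4 Optimal compilers for all rounds

**Theorem 2** (One optimal CPWA cell). *There is a rational CPWA cell with global sum that, given $n$ and $1\le k\le n$, outputs an integer $Z_k(G)$ such that, for same-order graphs,*
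$$Z_k(G)=Z_k(G')\iff\mathrm{CR}_k(G)=\mathrm{CR}_k(G').$$
*For $k=1$ it uses $O(n/\log n)$ recurrences and $O(n)$-bit states. For $2\le k\le n$ it uses $O(n^2/\log n)$ recurrences and $O(n^2)$-bit states.*

Put $\lambda=\lceil\log(n+1)\rceil$, so that $n<2^\lambda\le2n$. The next lemma is proved in Appendix A.

**Lemma 5** (CPWA primitives). *There is $\gamma\in(0,1)$ such that any fixed synchronous program built from the operations below can be run by a rational CPWA cell with global sum. Writing $n$ and $k$ on the local tapes takes $O(k)+\lambda^{O(1)}$ recurrences.*

1. *Local multitape Turing computation under a common clock costs $O(1)$ recurrences per step.*
2. **Sum.** *Given bits $y_v$, each node obtains their neighbor sum and global sum in binary. The cost is $\lambda^{O(1)}$.*
3. **Count.** *Given labels $0\le g_v<n$ and bits $y_v$, node $v$ obtains $\sum_{w:g_w=g_v}y_w$. The cost is $O(n^{1-\gamma})$.*
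4. **Rank.** *Given $2\lambda$-bit keys, each node obtains the number of nodes with a smaller key (its rank) and the number with an equal key. The cost is $O(n^{1-\gamma})$.*
5. **Emit**$(m)$, $m\le n$. *Each node holds a label $0\le g_v<m$ and a $\lambda$-bit word shared by all nodes with that label. The call records the occurring labels, their multiplicities and their words. The cost is $O(m)+\lambda^{O(1)}$.*

*The output is an integer. Suppose two runs on $n$-vertex graphs call Emit with the same parameters $m$ at the same times, counted backward from halting. Then their outputs are equal exactly when their records are equal.*

*Proof of Theorem 2.* The bit bounds follow from the time bounds and (F1).

*One round.* Compute the degrees $d_v$ by Sum and their ranks $\rho_v$ by Rank. The two sets $\{d_v\}$ and $\{\rho_v\}$ determine the degree multiset. Indeed, the multiplicity of the $j$th smallest degree is the gap from the $j$th smallest rank to the next rank, or to $n$.

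For each $p\in\{d,\rho\}$, put $g_v=\lfloor p_v/\lambda\rfloor$. With $\lambda$ calls to Count, node $v$ learns the word whose bit $s$ says whether $\lambda g_v+s$ occurs as a value of $p$. Then call Emit$(\lceil n/\lambda\rceil)$. The two records determine the degree multiset and are determined by it. The schedule depends only on $n$, and the total cost is $O(n/\lambda+\lambda n^{1-\gamma})=O(n/\log n)$.

*Refinement for $k\ge2$.* We compute labels $\rho_v^t<n$ whose classes are those of $c_t$, starting from $\rho^0=0$. At the start of round $t$, a class of $c_{t-1}$ is *pending* if it was not a class of $c_{t-2}$. For $t=1$ the single class is pending. A node decides whether it is pending by comparing its last two class sizes, which Rank provides.

Set $\rho=\rho^{t-1}$. While Sum reports pending nodes, do the following.

1. Select the pending class $C$ with least $\rho^{t-1}$. To find it, rank the keys $\rho^{t-1}_v$, with key $n$ at nonpending nodes.
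2. Compute $|N(v)\cap C|$ by Sum.
3. Replace $\rho_v$ by the rank of the pair $(\rho_v,|N(v)\cap C|)$, and mark $C$ as no longer pending.

At the end, set $\rho^t=\rho$. The number of neighbors in a class of $c_{t-2}$ is already determined by $c_{t-1}(v)$. So $\rho^t$ has exactly the classes of $c_t$.

The classes of all rounds form a laminar family of at most $2n-1$ sets, and each is selected at most once. All $k\le n$ rounds therefore cost $O(n^{2-\gamma})$.

*The table.* For each occurring value $i$ of $\rho^k$, let $\mu_i$ be its class size and $\pi_i$ its $\rho^{k-1}$-label. Let $m_{ij}$ be the number of neighbors with $\rho^{k-1}=j$ of any vertex in this class. We claim that the table $(i,\mu_i,\pi_i,(m_{ij})_{j<n})_i$ is equivalent to $\mathrm{CR}_k(G)$.

Suppose $\mathrm{CR}_k(G)=\mathrm{CR}_k(G')$, and take a bijection preserving $c_k$. It preserves all earlier colors and all neighbor counts into classes of $c_t$ for $t<k$. By induction along the algorithm it preserves every label, so the tables agree.

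Conversely, the table determines $c_t$ on each class $i$, by induction on $t\le k$. For $t<k$, the color $c_t$ on the class $\rho^{k-1}=j$ is that of any $i'$ with $\pi_{i'}=j$. The numbers $m_{ij}$ then give $c_{t+1}$ on class $i$. Together with the $\mu_i$, this gives $\mathrm{CR}_k(G)$.

*Serialization.* Using $n$ calls to Sum, every node writes its own row on a separate tape. It first writes $\pi_i$ in $\lambda$ bits. For each $m_{ij}$ it then writes $1b$ for every binary digit $b$, followed by a closing $0$; the number zero has no digits. This takes at most $2m_{ij}+1$ bits. Since $\sum_jm_{ij}<n$, the row has at most $\lambda+3n\le4n$ bits.

Pad the row with zeros to $\lceil4n/\lambda\rceil$ words and rewind. For each successive word, call Emit$(n)$ with labels $\rho^k$. These calls follow a schedule that depends only on $n$, and their records are equivalent to the table. The total cost is
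$$O(n^{2-\gamma})+n\lambda^{O(1)}+\lceil4n/\lambda\rceil\cdot O(n)=O(n^2/\log n).\qquad\square$$

We now allow multiplication. An extra integer input $a$ limits how many rounds beyond $k$ the output may depend on.

**Theorem 3** (Amortized multiplicative compiler). *There is an absolute constant $C$ such that, for every integer $c\ge1$, some rational arithmetic cell with $O(c)$ gates and no global sum has the following properties. Given integers $1\le k\le n$ and $a\ge1$, put $B=k+\lfloor k/a\rfloor$.*

1. *The cell halts within $B+1+\frac Cc\,k\log\frac{2an}k$ recurrences, and sum readout gives an integer $Y(G)$.*
2. *For $n$-vertex graphs,*
$$\mathrm{CR}_B(G)=\mathrm{CR}_B(G')\ \Longrightarrow\ Y(G)=Y(G')\ \Longrightarrow\ \mathrm{CR}_k(G)=\mathrm{CR}_k(G').$$
3. *All states have $(2an/k)^{O(k)}$ bits.*

Taking $a=1$ gives $O(k\log(2n/k))$ recurrences. Taking $a=k+1$ gives $B=k$ and recovers the exact $O(k\log n)$ compiler of [AG].

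*Proof.* Let $L$ be the least power of two with $Lk\ge8an$, so that $8\le L<16an/k$. Let $\nu(t)$ be the exponent of two in $t$, and put $\ell_t=L2^{\nu(t)}$.

*The code.* For a vertex set $X$, write $x^t(X)=\sum_{v\in X}x_v^t$. Start from $x_v^0=1$ and $R_0=n+1$. For $t=1,\dots,B$, define
$$r_v^t=x_v^{t-1}+R_{t-1}\,x^{t-1}(N(v)),\qquad K_t=R_{t-1}^{2\ell_t},$$
$$x_v^t=x_v^{t-1}+R_{t-1}\sum_{j=0}^{\ell_t-1}(K_tr_v^t)^j,\qquad R_t=R_{t-1}K_t^{\ell_t}.$$
The output is $Y(G)=x^B(V(G))$. By induction, $x_v^t$ depends only on $c_t(v)$ and the inputs. This proves the first implication in (2).

Fix $n$-vertex graphs $G,G'$ and let $V=V(G)\sqcup V(G')$. Call $X\subseteq V$ *small* if $|X|\le n$. We claim that $x^t(X)<R_t$ for every small $X$. This holds at $t=0$. If it holds at $t-1$, then $r_v^t<R_{t-1}^2$, and $r_v^t$ determines both $x_v^{t-1}$ and $x^{t-1}(N(v))$. For $j<\ell_t$,
$$\sum_{v\in X}(r_v^t)^j\le nR_{t-1}^{2\ell_t-2}<K_t .$$
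So no carries occur in the expansion
$$x^t(X)=x^{t-1}(X)+R_{t-1}\sum_{j<\ell_t}K_t^j\sum_{v\in X}(r_v^t)^j,$$
and $x^t(X)<R_t$. The expansion also gives the following property.

**(D)** For small $X$, the integer $x^t(X)$ determines $x^s(X)$ for all $s<t$, and it determines $\sum_{v\in X}(r_v^t)^j$ for all $j<\ell_t$.

In particular, $x_v^t$ and $r_v^t$ determine each other. Let $P_t$ be the partition of $V$ by $x^t$, and let $p_t=|P_t|$. Each $P_t$ refines $P_{t-1}$, and $1=p_0\le p_1\le\dots\le p_B\le2n$.

*Faithful steps.* Call $t$ *faithful* if, for all small $X,X'$,
$$x^t(X)=x^t(X')\quad\Longrightarrow\quad|X\cap Q|=|X'\cap Q|\ \text{ for every }Q\in P_t .$$
Step $0$ is faithful. We claim:
$$\text{if }s<t,\ s\text{ is faithful, and }2(p_t-p_s)\le\ell_t,\text{ then }t\text{ is faithful.}\tag{2}$$

Suppose $x^t(X)=x^t(X')$, and put $\delta_Q=|X\cap Q|-|X'\cap Q|$ for $Q\in P_t$. By (D) and the faithfulness of $s$, the $\delta_Q$ sum to zero inside every class of $P_s$. So $\delta_Q=0$ whenever $Q$ is itself a class of $P_s$.

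A class of $P_s$ that splits into $q\ge2$ parts contributes $q-1\ge q/2$ to $p_t-p_s$. Hence at most $2(p_t-p_s)\le\ell_t$ of the $\delta_Q$ are nonzero. Let $r_Q$ be the value of $r^t$ on $Q$. These values are distinct, and (D) gives $\sum_Q\delta_Qr_Q^j=0$ for all $j<\ell_t$. The Vandermonde determinant forces $\delta=0$, proving (2).

*Few steps are unfaithful.* Let $s+1,\dots,s+g$ be a maximal run of unfaithful steps in $\{1,\dots,B\}$. Then $s$ is faithful. The run contains a multiple $t$ of $2^{\lfloor\log g\rfloor}$, and for this $t$ we have $\ell_t>Lg/2$. By (2),
$$2(p_{s+g}-p_s)\ge2(p_t-p_s)>\ell_t>Lg/2 .$$
The increments $p_{s+g}-p_s$ of all runs sum to less than $2n$. So fewer than $8n/L\le k/a$ steps are unfaithful, and their number is at most $\lfloor k/a\rfloor=B-k$. Consequently there are faithful steps $0=t_0<t_1<\dots<t_k\le B$.

*Correctness.* We show that $P_{t_j}$ refines the partition by $c_j$. This is trivial for $j=0$. Suppose it holds for some $j<k$, and let $v,w$ lie in one class of $P_{t_{j+1}}$. Then $r_v^{t_j+1}=r_w^{t_j+1}$, so
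$$x_v^{t_j}=x_w^{t_j}\qquad\text{and}\qquad x^{t_j}(N(v))=x^{t_j}(N(w)).$$
The first equality gives $c_j(v)=c_j(w)$. By faithfulness, the second gives equal neighbor counts in every class of $P_{t_j}$, and hence in every class of $c_j$. Thus $c_{j+1}(v)=c_{j+1}(w)$.

If $Y(G)=Y(G')$, then $x^{t_k}(V(G))=x^{t_k}(V(G'))$ by (D). Since $t_k$ is faithful, the two graphs meet every class of $P_{t_k}$ in equally many vertices. Therefore $\mathrm{CR}_k(G)=\mathrm{CR}_k(G')$.

*The program.* The following program computes the code. Tuple assignments are simultaneous.

```
(x, R, t, o, L, U) ← (1, n+1, 1, 0, 1, 1)
while L·k < 8·a·n:  L ← 2L
while U ≤ 2k:       U ← 2U
while a·t ≤ (a+1)·k:
    r ← x + R·(neighbor sum of x)                 (†)
    (ℓ, w) ← (L, U/2)
    while o ≥ w:  (o, w, ℓ) ← (o−w, w/2, 2ℓ)
    (o, K, j) ← (o+w, R², 1)
    while j < ℓ:  (K, j) ← (K², 2j)
    (s, p, b, j) ← (1, K·r, K, 1)
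    while j < ℓ:  (s, p, b, j) ← (s·(1+p), p², b², 2j)
    (x, R, t) ← (x + R·s, R·b, t+1)
halt
```

At the start of step $t$, the register $o$ holds $t-1$ with its $\log U$ binary digits reversed. There is no overflow, because $U>2k\ge B$. The loop on $o$ performs the $\nu(t)$ carries of the increment, so it ends with $\ell=\ell_t$ and an integer $w\ge1$. The next loop produces $K_t$. The last loop maintains
$$s=\sum_{i<j}(Kr)^i,\qquad p=(Kr)^j,\qquad b=K^j.$$
Since $\sum_{t\le B}\nu(t)<B\le2k$, the number of executed instructions is
$$I=O\Big(\log L+\log k+\sum_{t\le B}\log\ell_t\Big)=O\big(k\log(2an/k)\big).$$

*The cell.* Store the program counter in one-hot form. Every test compares integers, so it is computed by $\mathbf 1[y<z]=\mathrm{clip}(z-y)$. No test depends on the node, so all nodes stay synchronized. Multiply each candidate assignment and successor by its counter bit and test bit, and add the results. This gives a fixed circuit $\Phi$ that executes one instruction. It idles at `halt`, whose counter bit is the halting flag.

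Let $\Phi_0$ be the variant that also idles at (†). It needs no neighbor input. Take
$$F=\Phi_0^{\,c-1}\circ\Phi .$$
Cut the execution immediately before each of the $B$ occurrences of (†). A segment of $i$ instructions takes $\lceil i/c\rceil$ recurrences, so the total is at most $B+1+I/c$. This proves (1).

Finally,
$$\log R_B=\log(n+1)\prod_{t\le B}(1+2\ell_t^2)\le\log(n+1)\,(12L^2)^B=(2an/k)^{O(k)},$$
where we used $(2n/k)^k\ge2n$. Every register is a nonnegative integer at most $R_B^2$. This proves (3). □

**Corollary 1** (Tight recurrence hierarchy). *Uniformly for $1\le k\le n$,*
$$\mathrm{RecComp}_\times(\mathrm{CR}_k)=\Theta\Big(k\log\frac{2n}k\Big),\qquad
\mathrm{RecComp}(\mathrm{CR}_k)=\begin{cases}\Theta(n/\log n),&k=1,\\ \Theta(n^2/\log n),&k\ge2.\end{cases}$$
*For every $S$ above an absolute constant, the optimum over arithmetic cells with at most $S$ non-affine gates is $\Theta\big(k+\frac kS\log\frac{2n}k\big)$, with absolute implied constants.*

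*Proof.* For arithmetic cells, combine Theorem 1 with Theorem 3, taking $a=1$ and $c=\Theta(S)$. For CPWA cells, combine (F1) with Theorem 2, and note that refining $\mathrm{CR}_k$ for $k\ge2$ also refines $\mathrm{CR}_2$. □

**Corollary 2** (Stable color refinement). *For every $\varepsilon>0$, one rational arithmetic cell without global sum computes an integer equivalent to stable CR within $(1+\varepsilon)n+1$ recurrences. No cell does so in $(1-\varepsilon)n$ recurrences for all large $n$.*

*Proof.* Apply Theorem 3 with $k=n$, fixed $a\ge2/\varepsilon$ and fixed $c\ge2C\log(2a)/\varepsilon$. Both $\mathrm{CR}_n$ and $\mathrm{CR}_B$ are equivalent to stable CR, so $Y$ is too. The lower bound is (F3). □

## 5 Implications and limitations

For $k\le n^{1-\varepsilon}$, Theorem 1 shows that the $O(k\log n)$ bound of [AG] has optimal order, even against size-dependent real weights and unshared layers of bounded size. When $k=n^{1-o(1)}$, Theorem 3 is asymptotically faster. At stability, a fixed arithmetic cell is within a factor $1+\varepsilon$ of unrestricted message passing. For CPWA cells, stable refinement has the same order of cost as two rounds, and Theorem 2 attains the precision floor (F2).

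[AG] also asks which lower bounds survive when the output separation may vanish. The arithmetic bound survives, by Theorem 1. The nearly quadratic CPWA bound for real weights does not. We show this by using transcendental weights as formal variables, a familiar device in this area (see, e.g., Bravo et al., 2024).

**Proposition 1.** *A fixed CPWA cell with real weights and global sum refines $\mathrm{CR}_k$ in $O(n^{2-\gamma})$ recurrences for all $1\le k\le n$.*

*Proof.* Fix algebraically independent $\alpha,\beta\in(0,1)$. Allow the instructions $y\leftarrow\alpha y$ and $y\leftarrow\beta y$ in the register programs of Appendix A. Run the refinement stage of Theorem 2; it and the table argument are valid for every $k\ge1$.

In $O(n)$ further recurrences, each node forms $y_v=2^{-\lambda}\alpha^{\rho_v^{k-1}}$ and the neighbor sum of $y$, which is less than one. It then multiplies both by $\beta^{\rho_v^k}$. Sum readout gives
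$$2^{-\lambda}\sum_i\mu_i\beta^i\alpha^{\pi_i}\qquad\text{and}\qquad2^{-\lambda}\sum_{i,j}\mu_im_{ij}\beta^i\alpha^j .$$
By algebraic independence, these two numbers determine the table. □

**Open gaps.** Three questions remain.

- We attain optimal recurrence count and optimal output length with different cells. Whether an arithmetic cell can attain both at once is open.
- For $k=n^{1-o(1)}$ with $k<n$, our optimal-order arithmetic cell refines $\mathrm{CR}_k$, as $\mathrm{RecComp}_\times$ requires, but it may separate additional graphs. We do not determine the cost of exact equivalence in that range.
- Our CPWA cell uses global sums, as does that of [AG]. We do not know whether its rate is possible without them.

All constructions assume exact arithmetic and say nothing about training.

## 6 Conclusion

Refining $k$ rounds of color refinement takes $\Theta(k\log(2n/k))$ recurrences with multiplication. With rational CPWA cells it takes $\Theta(n/\log n)$ recurrences for one round and $\Theta(n^2/\log n)$ from two rounds through stability. Output length accounts for the whole CPWA cost. With multiplication, the cost comes from cancellations that can recur in every round.

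## AI use and reproducibility statement

This paper was written by an AI system. Its claims rest on the proofs given here and on (F1)–(F3). The cells were not implemented, and the proofs were not machine-checked.

## A The fixed CPWA machine

This appendix proves Lemma 5.

### A.1 Register programs

A *register program* has finitely many instructions and finitely many registers with values in $[0,1]$. An instruction assigns to each register the clip of a fixed affine function of the node's registers, their neighbor sums and their global sums. It then chooses one of two successors according to a register whose new value is guaranteed to be $0$ or $1$.

One CPWA recurrence executes one instruction. Let $(q_j)$ be the node's one-hot program counter. Let $y^{(j)}\in[0,1]$ be the value that instruction $j$ would assign to register $y$, and let $b^{(j)}\in[0,1]$ be its branch value. Set
$$y^+=\sum_j\mathrm{ReLU}\big(y^{(j)}+q_j-1\big).$$
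Instruction $j$ contributes $\mathrm{ReLU}(q_j+b^{(j)}-1)$ and $\mathrm{ReLU}(q_j-b^{(j)})$ to the counter bits of its two successors. All terms with $q_j=0$ vanish.

Following Siegelmann & Sontag (1995), store a stack $b_1b_2\cdots$ as $y=\sum_i(2b_i+1)4^{-i}$. The stack operations are:

- nonemptiness: $\mathrm{clip}(4y)$;
- top bit: $\mathrm{clip}(4y-2)$;
- push $b$: $(y+2b+1)/4$;
- pop a top bit $b$: $4y-2b-1$.

Two stacks simulate a tape, so a Turing step takes a fixed number of instructions.

We pad every local routine to a worst-case time bound computed from data common to all nodes. The clock is a unary stack, built in time linear in that bound. All nodes therefore leave each routine together, and its duration does not depend on their private data. This proves item 1.

### A.2 Integer sums and inputs

Suppose the nodes know $\Lambda$ and hold nonnegative binary integers $y_v$. A node *loads* $y_v<2^\Lambda$ as $y_v2^{-\Lambda}$ by starting from $u=0$ and applying $u\leftarrow(u+b)/2$ to its $\Lambda$ digits, lowest first. If the sum of the integers is below $2^\Lambda$, one instruction forms the sum of the loaded values without clipping.

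To *decode* a value $u\in[0,1)\cap2^{-\Lambda}\mathbb Z$, keep $2^{-\Lambda}$ in a register and set
$$f\leftarrow\mathrm{clip}\big(u-\tfrac12+2^{-\Lambda}\big).$$
Then $f=0$ if $u<1/2$, and $f\ge2^{-\Lambda}$ otherwise. After $\Lambda$ applications of $f\leftarrow\mathrm{clip}(2f)$, the register $f$ is the leading binary digit of $u$. Record it, set $u\leftarrow2u-f$, and continue until $\Lambda$ digits are recorded. Loading and decoding cost $\Lambda^{O(1)}$. Taking $\Lambda=\lambda$ proves item 2.

To find $\lambda$, compute $\mathrm{clip}\big(1-\sum_{w\in V}2^{-\Lambda}\big)$ for $\Lambda=1,2,\dots$. This value is zero or at least $2^{-\Lambda}$, so the same doubling tests it. It is first positive at $\Lambda=\lambda$. A global Sum of ones then gives $n$.

To read $k$, add a coordinate $\kappa$, initially $k$, with update $\kappa^+=\mathrm{ReLU}(\kappa-1)$. The first instruction pushes one symbol and repeats while $\mathrm{clip}(\kappa-1)=1$. This writes $k$ in unary in $k$ recurrences.

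### A.3 Counting and ranking

A *sweep* of length $m\le n$ consists of $m$ slots, each of the same constant length of at least three recurrences. A node with index $q_v<m$ is *active* only in slot $q_v$. To arrange this, it first converts $m$ and $q_v$ to unary and then pops both stacks once per slot. Preparation and execution cost $O(m)+\lambda^{O(1)}$.

For Count, choose a power of two $b\le n$ and write $g_v=bq_v+s_v$ with $0\le s_v<b$. Each node loads $y_v2^{\lambda s_v}$ with $\Lambda=b\lambda$. Run a sweep of length $\lceil n/b\rceil$. In each slot, the active nodes publish their loaded values, the others publish zero, and the active nodes store the global sum.

After the sweep, all nodes decode their stored sums in parallel. Each count is at most $n<2^\lambda$, so there are no carries and the sums are below $2^\Lambda$. Digit $s_v$ in base $2^\lambda$ is the required count.

The cost is $O(n/b+(b\lambda)^D)$ for an absolute integer $D\ge1$. Taking $b=2^{\lfloor\lambda/(D+1)\rfloor}$ makes it $O(n^{D/(D+1)}\lambda^D)$.

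For Rank, scan the keys from the highest bit. Maintain $\rho_v$, the number of nodes whose current prefix is smaller than that of $v$; initially $\rho_v=0$. Two nodes have equal $\rho$ exactly when their prefixes agree. One Count with labels $\rho$ gives the number of nodes with the same prefix and next bit zero. Nodes whose next bit is one add this number to $\rho_v$. A final Count gives the multiplicities.

Rank thus uses $2\lambda+1$ calls to Count. Items 3 and 4 hold with $\gamma=1/(D+2)$.

### A.4 The output accumulator

Add an unbounded coordinate $z$, initially zero, and a register $e$ that is zero except as specified below. In every recurrence,
$$z_v^+=2\sum_{w\in V}(z_w+e_w).$$
This update is linear and is never gated. All nodes share one value of $z$, so $z^+=2nz+2\sum_we_w$.

For Emit$(m)$, a node with word $\omega<2^\lambda$ loads $2^\lambda\omega+1$ with $\Lambda=3\lambda$. Run a sweep with indices $g_v$. Each node holds its loaded value in $e$ for exactly one recurrence, at a fixed position in its slot.

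If label $j$ has multiplicity $\mu$ and word $\omega$, its slot has $\sum_we_w=2^{-3\lambda}E$, where
$$E=\mu(2^\lambda\omega+1)<2^{3\lambda}\le(2n)^3 .$$
An empty slot has $E=0$. The integer $E$ determines $\mu=E\bmod2^\lambda$ and, when $\mu>0$, the word $\omega$.

At the end of the program, all nodes idle for $3\lambda$ recurrences and halt together. Average readout returns
$$z=2^{1-3\lambda}\sum_sE_s\,(2n)^{\theta_s}.$$
Here $s$ ranges over the slots of all Emit calls, and $\theta_s$ is the number of recurrences after slot $s$ was absorbed into $z$. Every $\theta_s$ is at least $3\lambda$, so $z$ is an integer.

Distinct exponents differ by at least three, so the $E_s$ occupy disjoint digit positions in base $2n$. Two runs with the same exponents therefore have equal outputs exactly when all their $E_s$ agree. This proves item 5 and the last assertion of Lemma 5. □
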